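# The Data-Tuned Density Power Divergence Estimator for Panel Data Models: Limit Law and Exact Tolerance to Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random effects panel regressions can be fitted robustly by minimizing a density power divergence, and its tuning parameter $\gamma$ is usually chosen from the data. The limit theorem of Mandal, Beyaztas and Bandyopadhyay treats $\gamma$ as fixed. We prove a version that holds simultaneously for all configurations of $m$ vertically outlying units among $N$, and for all $\gamma$ down to the order at which the estimator can cease to exist. We then derive the limit law of the estimator tuned by the iterated Warwick–Jones rule. At the normal model, with $\gamma$ searched over $[N^{-1/2},1]$, this estimator attains the Cramér–Rao bound. The regression coefficients keep this limit against all such outliers if and only if $m=o(N^{2/5})$, and the variance components if and only if $m=o(N^{1/4})$. Away from the normal model, the exponent $2/5$ becomes $1/3$ or $1/2$ according to the sign of a kurtosis. We also find the worst-case bias with its exact constant, and show that stopping the rule after a fixed number of steps destroys asymptotic normality.

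**Keywords:** Adaptive tuning; Maximum bias; Minimum density power divergence; Panel data; Random effects.

## 1 Introduction

Panel data follow the same units over several periods, and the random effects model is a standard way to separate variation between units from variation within them. Its likelihood and least squares estimators are efficient under normality, but a few aberrant units can distort them without limit. Bramati and Croux (2007) developed robust alternatives for fixed effects panels, and Lopuhaä et al. (2023) gave a general theory of S-estimators for models with structured covariance.

Another line of work starts from the density power divergence (DPD) of Basu et al. (1998), which Ghosh and Basu (2013) extended to non-homogeneous observations. Mandal et al. (2021) applied it to the random effects model. Their Theorem 1 states that, for a fixed tuning parameter $\gamma$ and a possibly misspecified model, the estimating equation of the minimum DPD estimator (MDPDE) has a consistent and asymptotically normal root. Saraceno et al. (2020) proved such a theorem for linear mixed models, and Goswami and Mondal (2026) obtained oracle properties for a penalized version. These results also keep $\gamma$ fixed.

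In applications, $\gamma$ is estimated. Hong and Kim (2001) minimize an estimated variance. Warwick and Jones (2005) add the squared distance to a pilot estimate, and Basak et al. (2021) iterate that rule until it stabilizes. Mandal et al. (2021) and Goswami and Mondal (2026) both use the iterated rule in their numerical work, but their theorems do not cover it. To our knowledge, its limit law has not been derived.

The closest theory concerns adaptive trimming (Jaeckel, 1971; Jurečková et al., 1994), where a uniform expansion allows a consistent tuning parameter to be plugged in. We use that idea as well. It does not settle the present problem, because near the normal model the rule sends $\gamma$ to zero, where the influence function is unbounded, and the outliers themselves determine how fast. Other estimators are known to combine full efficiency with a high breakdown point (Gervini and Yohai, 2002). We ask the finer question of how many outliers leave the limit law unchanged.

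This paper extends Theorem 1 of Mandal et al. (2021) to a statement that is uniform in $\gamma$ and in the outliers, and that applies to the global minimizer. We then give necessary and sufficient conditions on the number of outliers for the tuned estimator to keep its normal limit. At the model, its limiting covariance for the regression coefficients is strictly smaller than for any fixed $\gamma>0$.

Sections 2 and 3 set out the model and the estimator. Section 4 contains the theorems, Section 5 evaluates them in an example, and Section 6 concludes. All proofs of the theorems are in the Appendix.

## 2 Linear Panel Data Models

Fix $T\ge2$ and $K\ge1$. Unit $i$ supplies $z_i=(x_i,y_i)$, where $x_i$ is a $T\times K$ matrix and $y_i\in\mathbb R^T$. The working model is
$$y_i=x_i\beta+\alpha_ie_T+\varepsilon_i,\qquad \alpha_i\sim N(0,\sigma_\alpha^2),\quad \varepsilon_i\sim N_T(0,\sigma_\varepsilon^2I_T),$$
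where $e_T$ is the vector of ones and $x_i,\alpha_i,\varepsilon_i$ are independent.

Let $P_1=e_Te_T^\top/T$ and $P_2=I_T-P_1$, with ranks $d_1=1$ and $d_2=T-1$. The error covariance is
$$\Omega=s_1P_1+s_2P_2,\qquad s_1=\sigma_\varepsilon^2+T\sigma_\alpha^2,\quad s_2=\sigma_\varepsilon^2 .$$
We use the linearly equivalent parameter $\theta=(\beta,s)$, which ranges over $\Theta=\{s_1\ge s_2>0\}$. For a residual $r=y-x\beta$, put
$$Q_j(r)=|P_jr|^2,\qquad B(r)=Q_1(r)/s_1+Q_2(r)/s_2,\qquad D=\log\det(2\pi\Omega).$$
The model density is $f_\theta(y|x)=e^{-u}$, where $u=(D+B)/2$.

The sample has $N$ units. Of these, $N-m$ are *regular*: they are independent draws from a fixed distribution $G$, which need not belong to the model. The other $m=m_N\ge0$ are *outlying*. Their responses are arbitrary, their regressors lie in a fixed compact set $\mathcal X$ containing a nonzero matrix, and they may depend on the regular units in any way. We write $\mathcal O$ for their configuration and set $\delta=m/N$. Expectations refer to $G$.

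## 3 Density Power Divergence

For $\gamma>0$, the DPD between a density $g$ and $f_\theta$ is $\int\{f_\theta^{1+\gamma}-(1+1/\gamma)f_\theta^\gamma g+g^{1+\gamma}/\gamma\}$. Up to constants, its empirical version is $F_N(\gamma,\theta)=N^{-1}\sum_i\ell_\gamma(z_i;\theta)$, where
$$\ell_\gamma(z;\theta)=(1+\gamma)^{-1-T/2}e^{-\gamma D/2}+\frac{1-e^{-\gamma u}}{\gamma}.$$
The MDPDE $\hat\theta_\gamma=(\hat\beta_\gamma,\hat s_\gamma)$ minimizes $F_N(\gamma,\cdot)$. The loss extends smoothly to $\ell_0=1+u$, which gives maximum likelihood. We write $F=E\ell_\gamma$, use $\nabla$ for derivatives in $\theta$, and use primes for derivatives in $\gamma$.

At the model, the asymptotic covariance of $\sqrt N\hat\beta_\gamma$ is $v_\gamma\mathcal I(s)^{-1}$ (Saraceno et al., 2020), where
$$v_\gamma=\Big(1+\frac{\gamma^2}{1+2\gamma}\Big)^{1+T/2},\qquad \mathcal I(s)=E\,x^\top\Omega^{-1}x .$$
Let $\tau(s)=\operatorname{tr}\mathcal I(s)^{-1}$, and let $\tau_N$ be its analogue with $E$ replaced by the average over all $N$ units. Put $V_N(\gamma)=v_\gamma\tau_N(\hat s_\gamma)$. The Warwick–Jones iteration with this model-based variance, as in Section 4.2 of Mandal et al. (2021), starts from a pilot value $\gamma^{(0)}$ and sets
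$$\gamma^{(k+1)}\in\arg\min_{\gamma\in\Gamma_N}\big\{|\hat\beta_\gamma-\hat\beta_{\gamma^{(k)}}|^2+V_N(\gamma)/N\big\}. \tag{3.1}$$

The search interval $\Gamma_N=[\gamma_N,\overline\gamma]$ needs a floor $\gamma_N$. To see why, write
$$F_N=\frac{1-\Lambda_N}{\gamma},\qquad \Lambda_N=e^{-\gamma D/2}(\bar w-a_\gamma),\qquad a_\gamma=\gamma(1+\gamma)^{-1-T/2}, \tag{3.2}$$
where $\bar w$ is the average of the weights $w_i=e^{-\gamma B_i/2}$ and $B_i=B(y_i-x_i\beta)$. If $0<\gamma\le m/N$ and some $\beta$ fits the outlying units exactly, then $F_N\to-\infty$ as $\Omega\to0$. The MDPDE then does not exist.

Call $\hat\gamma$ a *fixed point* if it attains the minimum in (3.1) when $\gamma^{(k)}=\hat\gamma$. The definition of the iteration gives, for all $\gamma\in\Gamma_N$,
$$V_N(\gamma^{(k+1)})+N|\hat\beta_{\gamma^{(k+1)}}-\hat\beta_{\gamma^{(k)}}|^2\le V_N(\gamma)+N|\hat\beta_\gamma-\hat\beta_{\gamma^{(k)}}|^2. \tag{3.3}$$
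Taking $\gamma=\gamma^{(k)}$ shows that $V_N(\gamma^{(k)})$ is nonincreasing. If $\hat\theta_\gamma$ is continuous in $\gamma$, passing to the limit in (3.3) shows that every accumulation point of the iteration is a fixed point. So is every minimizer of $V_N$. Basak et al. (2021) discuss this link between the iterated rule and variance minimization.

## 4 Asymptotic Distribution of the MDPDE

Let $\Gamma=[\underline\gamma,\overline\gamma]$ with $0\le\underline\gamma<\overline\gamma\le1$. We use the following assumptions.

- **(B1)** $E\|x\|^6<\infty$ and $Ex^\top x$ is nonsingular. If $\underline\gamma=0$, also $E(\|x\|+|y|)^{12}<\infty$.
- **(B2)** There is a continuous path $\theta_\gamma=(\beta_\gamma,s_\gamma)$, $\gamma\in\Gamma$, in the interior of $\Theta$, along which $\nabla F=0$ and $J_\gamma=\nabla^2F(\gamma,\theta_\gamma)$ is positive definite.
- **(B3)** $\gamma_N=\underline\gamma$ if $\underline\gamma>0$, and $0<\gamma_N\to0$ otherwise. In both cases $(m+1)/(N\gamma_N)\to0$.
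- **(B4)** Each $\theta_\gamma$ is the unique global minimizer of $F(\gamma,\cdot)$. The conditional density of $y_{i1}-y_{i2}$ given $x_i$ under $G$ is bounded by a constant.

Assumption (B4) serves only to identify a root with the global minimizer. Define
$$\zeta_\gamma(z)=-J_\gamma^{-1}\nabla\ell_\gamma(z;\theta_\gamma),\qquad \Sigma_\gamma=E\zeta_\gamma\zeta_\gamma^\top,\qquad S_N(\gamma)=\frac1N\sum_{i\ \mathrm{regular}}\zeta_\gamma(z_i).$$
Thus $\zeta_\gamma$ is the influence function and $\Sigma_\gamma$ is the sandwich covariance. Superscripts $\beta$ and $s$ select the corresponding components.

**Theorem 1.** *Assume (B1)–(B3). There is $\eta>0$ such that, with probability tending to one and for all $\gamma\in\Gamma_N$ and all $\mathcal O$, the equation $\nabla F_N(\gamma,\theta)=0$ has exactly one root $\hat\theta_\gamma$ within distance $\eta$ of $\theta_\gamma$. This root is continuously differentiable in $\gamma$. Uniformly in $\gamma$ and $\mathcal O$:*

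*(i) $\hat\theta_\gamma-\theta_\gamma\to0$ in probability.*

*(ii) We have*
$$\hat\theta_\gamma-\theta_\gamma=S_N(\gamma)+\Delta_\gamma,\qquad |\Delta_\gamma|\le C\delta/\gamma+O_P(1/N),$$
*and $\sqrt NS_N$ converges weakly in $C^1(\Gamma)$ to a centered Gaussian process with variance $\Sigma_\gamma$.*

*(iii) Under (B4), with probability tending to one, $\hat\theta_\gamma$ is the unique global minimizer of $F_N(\gamma,\cdot)$.*

*Proof.* See Appendix A.

Fixing $\gamma>0$ and taking $m=0$ gives the consistency and asymptotic normality of Mandal et al. (2021). Their covariance is conditional on the regressors, and it equals $\Sigma_\gamma$ when $E(\zeta_\gamma|x)=0$, as happens at the model. From now on, $\hat\theta_\gamma$ denotes the root in Theorem 1.

### 4.1 The MDPDE with the Optimum $\gamma$

The population version of $V_N$ is $V(\gamma)=v_\gamma\tau(s_\gamma)$. We assume that it has a single minimum.

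- **(B5)** For some $\gamma^*\in[\underline\gamma,\overline\gamma)$, we have $(\gamma-\gamma^*)V'(\gamma)>0$ for all $\gamma\in\Gamma\setminus\{\gamma^*\}$. If $\underline\gamma=0$, then $E(y|x)=x\beta_0$, and neither $P_1x$ nor $P_2x$ vanishes almost surely.

The last condition holds when there is an intercept and a time-varying regressor. We distinguish three cases and attach a radius $R_N$ to each.

| Case | Condition | $R_N$ |
|---|---|---|
| I | $\gamma^*>\underline\gamma$ and $V''(\gamma^*)>0$ | $1$ |
| II | $\gamma^*=0$ and $V'(0)=0<V''(0)$ | $\min(\gamma_N^{-1/2},\delta^{-1/6})$ |
| III | $\gamma^*=0$ and $V'(0)>0$ | $\min(\gamma_N^{-1/2},\delta^{-1/4})$ |

When $\underline\gamma=0$, let $\tau_j=\partial\tau/\partial s_j$ at $\theta_0$. Appendix B shows that $\tau_j>0$ and that, with all quantities evaluated at $\theta_0$,
$$-V'(0)=\sum_{j=1}^2\tau_j\Big\{\frac{\operatorname{Cov}(B,Q_j)}{2d_j}-s_j\Big\}. \tag{4.1}$$
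This is an excess kurtosis of the errors. It is positive in Case I, zero in Case II and negative in Case III.

**Theorem 2.** *Assume (B1)–(B3), (B5) and one of Cases I–III. Let $\hat\gamma$ be any fixed point of (3.1).*

*(i) $\hat\gamma\to\gamma^*$ and $\hat\theta_{\hat\gamma}\to\theta_{\gamma^*}$ in probability, uniformly in $\mathcal O$ and in the choice of fixed point.*

*(ii) The convergence*
$$\sqrt N(\hat\beta_{\hat\gamma}-\beta_{\hat\gamma})\xrightarrow{d}N_K(0,\Sigma^\beta_{\gamma^*})$$
*holds for every sequence of configurations and fixed points if and only if $mR_N=o(\sqrt N)$.*

*(iii) The convergence $\sqrt N(\hat\theta_{\hat\gamma}-\theta_{\hat\gamma})\xrightarrow{d}N_{K+2}(0,\Sigma_{\gamma^*})$ holds for every such sequence if and only if $mR_N^2=o(\sqrt N)$.*

*Proof.* See Appendix C.

Solving these conditions for $m$ gives Table 1.

**Table 1.** The limit law withstands all configurations exactly when $m$ is of smaller order than the entry.

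| Case | Regression coefficients | Full parameter |
|---|---|---|
| I | $N^{1/2}$ | $N^{1/2}$ |
| II | $\max\{N^{2/5},(N\gamma_N)^{1/2}\}$ | $\max\{N^{1/4},N^{1/2}\gamma_N\}$ |
| III | $\max\{N^{1/3},(N\gamma_N)^{1/2}\}$ | $\max\{1,N^{1/2}\gamma_N\}$ |

Suppose now that $G$ belongs to the model, with $\sigma_\alpha^2>0$ and regressors as in (B1) and (B5), and take $\Gamma=[0,1]$. We call this *the normal model*. Then $\theta_\gamma\equiv\theta_0$, and (B4) holds because the DPD is a divergence. The matrix $J_\gamma=E\int\nabla u\nabla u^\top f_{\theta_0}^{1+\gamma}dy$ is positive definite. Also $V=v_\gamma\tau(s_0)$, so Case II applies, with $V''(0)=(T+2)\tau(s_0)$. With the floor $\gamma_N=N^{-1/2}$, Theorem 2 therefore gives
$$\sqrt N(\hat\beta_{\hat\gamma}-\beta_0)\xrightarrow{d}N_K\big(0,\mathcal I(s_0)^{-1}\big)\ \text{ for all configurations}\quad\Longleftrightarrow\quad m=o(N^{2/5}).$$
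This covariance is the Cramér–Rao bound.

All three cases occur near the normal model. Mix the normal errors with a small fixed proportion of a mean-zero law that has twelve moments. Assumption (B2) persists by the implicit function theorem. Since $v_\gamma''>0$, the function $V$ stays strictly convex with $V'(1)>0$. A nondegenerate scale mixture of normals makes (4.1) positive. Mixing with a symmetric law on which $Q_j\equiv d_js_j$ makes it negative.

The selected value of $\gamma$ also has a limit law. Define
$$\chi_\gamma(z)=v_\gamma\big[\partial_s\tau(s_\gamma)^\top\zeta^s_\gamma(z)+\tau(s_\gamma)-\operatorname{tr}\{\mathcal I(s_\gamma)^{-2}x^\top\Omega(s_\gamma)^{-1}x\}\big].$$

**Corollary.** *In Theorem 2, let $m=0$. In Cases I and II, put $\xi=-\chi'_{\gamma^*}/V''(\gamma^*)$ and $\Xi_N=N^{-1/2}\sum_i\xi(z_i)$.*

*In Case I, $\sqrt N(\hat\gamma-\gamma^*)=\Xi_N+o_P(1)$, and $\sqrt N(\hat\theta_{\hat\gamma}-\theta_{\gamma^*})$ is asymptotically centered normal with covariance $\operatorname{Var}(\zeta_{\gamma^*}+\theta'_{\gamma^*}\xi)$.*

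*In Case II with $\gamma_N=O(N^{-1/2})$, we have $\sqrt N\hat\gamma=\max(\Xi_N,\sqrt N\gamma_N)+o_P(1)$.*

*Proof.* See Appendix C.

Inference about the fixed target $\theta_{\gamma^*}$ thus involves an extra term in those components that move with $\gamma$.

*Remark.* For any prescribed $m=o(\sqrt N)$, a floor that tends to zero slowly enough gives efficiency at the normal model against all configurations. A standard contiguity argument (see Rieder, 1994) shows that no permutation-invariant efficient estimator does this for all such sequences at once, when the regressors take values in $\mathcal X$. Given $t>0$, choose $G_t$ with bounded density relative to $G$ and $|\int\zeta_0^\beta dG_t|\ge1/t$. Samples from $(1-tN^{-1/2})G+tN^{-1/2}G_t$ are contiguous to clean ones, so the efficient linear expansion persists and the limit is shifted by at least one. With probability tending to one, they contain at most $2t\sqrt N$ outliers. Now let $t\to0$ slowly.

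### 4.2 Maximum Bias of the Tuned MDPDE

For fixed $\gamma>0$, the bias term $\Delta_\gamma$ is $O_P(\delta)$ when $m\ge1$. Tuning changes its order in Cases II and III. Consider either a contrast $a^\top\beta$ with $a\ne0$, or a variance $s_j$, and set
$$\begin{aligned}
p&=1,&\psi(x,r)&=a^\top\mathcal I(s_0)^{-1}x^\top\Omega(s_0)^{-1}r&&\text{for }a^\top\beta,\\
p&=2,&\psi(x,r)&=Q_j(r)/d_j&&\text{for }s_j .
\end{aligned}$$
Let $b_N$ be the supremum, over all configurations and fixed points, of the absolute value of that component of $\Delta_{\hat\gamma}$. Put
$$q(r)=\sum_{j=1}^2\frac{\tau_jQ_j(r)}{2d_j}.$$

**Theorem 3.** *Assume the conditions of Theorem 2 and $m\ge1$. In Case II with $\gamma_N=o(\delta^{1/3})$,*
$$\frac{b_N}{\delta^{1-p/6}}\xrightarrow{P}\Big\{\frac{2p\,V''(0)}{(6-p)e}\Big\}^{p/6}\max_{x\in\mathcal X,\,r\ne0}\frac{\psi(x,r)}{\{B(r)^2q(r)\}^{p/6}} .$$
*In Case III with $\gamma_N=o(\delta^{1/2})$,*
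$$\frac{b_N}{\delta^{1-p/4}}\xrightarrow{P}V'(0)^{p/4}\max_{x\in\mathcal X,\,r\ne0}\frac{\psi(x,r)}{\{B(r)q(r)\}^{p/4}} .$$
*Here $B$ is evaluated at $s_0$.*

*Proof.* See Appendix D.

At the normal model, the most harmful outliers lie at distance of order $\delta^{-1/6}$. Closer ones have less pull, while more distant ones make the rule select a $\gamma$ that suppresses them.

### 4.3 A Fixed Number of Iterations

The next result covers the rule without iteration ($k=1$), and shows that iterating to convergence matters. We break ties in (3.1) by taking the smallest minimizer.

**Theorem 4.** *Assume the normal model, (B3) and $m=0$. Fix $\gamma^{(0)}\in(0,1]$ and $k\ge1$. Then $\sqrt N(\hat\beta_{\gamma^{(k)}}-\beta_0)$ is tight, and none of its subsequential limits is normal.*

*Proof.* See Appendix E.

## 5 Numerical Illustration

We evaluate Theorem 3 in closed form for the simulation design of Mandal et al. (2021). It has $T=5$, $\sigma_\alpha^2=\sigma_\varepsilon^2=1$, an intercept, and four independent centered regressors with variances $4,1,1,1$. Then
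$$\tau(s)=\frac{s_1}{5}+\frac{13/4}{1/s_1+4/s_2},$$
and at $s_0=(6,1)$ we obtain $\tau=1.98$, $\tau_1=0.2052$, $\tau_2=0.7488$ and $V''(0)=13.86$.

When the outlying units keep the intercept column, the maximum bias of the intercept is asymptotically $1.34\,\delta^{5/6}$. It is attained by placing all their responses $1.63\,\delta^{-1/6}$ above the regression plane. The maximum bias for $\sigma_\varepsilon^2$ is asymptotically $0.95\,\delta^{2/3}$. For comparison, the fixed choice $\gamma=0.5$ has first-order intercept bias $3.88\,\delta$ and variance factor $v_\gamma=1.51$.

Mandal et al. (2021) report the mean selected $\gamma$ on clean data for $N=25,50,100,200$. Multiplied by $\sqrt N$, their values are $0.067$, $0.066$, $0.057$ and $0.059$. This agrees with the order $N^{-1/2}$ in the Corollary.

## 6 Conclusions

The limit theory of the MDPDE for random effects panels extends from a fixed tuning parameter to the value selected by the iterated rule. At the normal model, the tuned estimator is fully efficient. With a low floor, the price is that the regression coefficients tolerate $o(N^{2/5})$ outlying units instead of $o(N^{1/2})$. Table 1 shows exactly how much a higher floor recovers. The results keep $T$ and $K$ fixed, and they do not cover outlying units with unbounded regressors.

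## Appendix

The letters $c,C$ denote positive constants. All $O_P$ and $o_P$ terms are uniform in $\gamma$, in $\mathcal O$ and in the choice of fixed point. Inequalities between random quantities hold on events that depend only on the regular units and whose probability tends to one. We write $\sum_{\mathcal O}$ for a sum over the outlying units.

We use two standard facts (van der Vaart, 1998, Chapter 19). A bounded VC class is Donsker. So is a square-integrable family that is Lipschitz in a bounded Euclidean parameter, with a square-integrable Lipschitz constant (Example 19.7 there).

### A Proof of Theorem 1

Fix a compact convex set $\Theta_1$ in the interior of $\Theta$ that contains a neighborhood of the path. In Steps 1–3, $\theta\in\Theta_1$.

*Step 1: the regular units.* We have
$$\nabla\ell_\gamma=-\tfrac\gamma2(1+\gamma)^{-1-T/2}e^{-\gamma D/2}\nabla D+e^{-\gamma u}\nabla u, \tag{A.1}$$
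where $\partial_\beta u=-x^\top\Omega^{-1}r$ and $\partial_{s_j}u=d_j/(2s_j)-Q_j/(2s_j^2)$.

The function (A.1) and its derivatives in $(\gamma,\theta)$ of order at most two are bounded by $C(1+\|x\|+|y|)^6$. If $\underline\gamma>0$, they are also bounded by $C(1+\|x\|)^3$. By (B1), they have a square-integrable envelope. Hence $H=\nabla F$ is $C^2$. By the implicit function theorem, $\theta_\gamma$ and $V$ are $C^2$, and $J_\gamma$ is $C^1$.

Write
$$\nabla F_N=H+E_N+W_N,\qquad W_N=N^{-1}\textstyle\sum_{\mathcal O}\nabla\ell_\gamma .$$
By the Donsker property, $E_N$ and its first derivatives are $O_P(N^{-1/2})+O(\delta)$. Also $E_N(\gamma,\theta_\gamma)=-J_\gamma S_N(\gamma)$. Applying the same property to $\nabla\ell_\gamma(z;\theta_\gamma)$ and its total derivative in $\gamma$ gives the convergence of $\sqrt NS_N$ in $C^1(\Gamma)$.

*Step 2: the outlying units.* Put $M_p=N^{-1}\sum_{\mathcal O}w_iB_i^{p/2}$. Maximizing over $B_i$, and using Hölder's inequality, gives
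$$M_p\le C\delta\gamma^{-p/2},\qquad M_p\le\delta^{1-p/4}M_4^{p/4}\qquad(1\le p\le4). \tag{A.2}$$
Since $\mathcal X$ is bounded, (A.1) yields
$$W_N=-\frac{e^{-\gamma D/2}}N\sum\nolimits_{\mathcal O}w_i\Big(x_i^\top\Omega^{-1}r_i,\ \frac{Q_1(r_i)}{2s_1^2},\ \frac{Q_2(r_i)}{2s_2^2}\Big)+O(\delta), \tag{A.3}$$
$$\|\nabla W_N\|\le C(\delta+M_2+\gamma M_4), \tag{A.4}$$
$$\partial_\gamma W_N=\frac{e^{-\gamma D/2}}N\sum\nolimits_{\mathcal O}w_iB_i\Big(0,\ \frac{Q_1(r_i)}{4s_1^2},\ \frac{Q_2(r_i)}{4s_2^2}\Big)+O(\delta+M_3). \tag{A.5}$$
In particular, $W_N$ and $\nabla W_N$ are $O(\delta/\gamma)$, which is $o(1)$ by (B3).

*Step 3: the root.* For small $\eta$, we have $\nabla^2F_N\succeq cI$ on the ball $|\theta-\theta_\gamma|\le\eta$, while $\nabla F_N(\gamma,\theta_\gamma)=o_P(1)$. So the ball contains exactly one root, and this root is within $o_P(1)$ of the center. It is smooth in $\gamma$ by the implicit function theorem. This proves (i).

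From now on, $W_N$, $M_p$, $r_i$, $B_i$ and $w_i$ are evaluated at the root, except in Step 4. The equation $H=-E_N-W_N$ gives
$$|\hat\theta_\gamma-\theta_\gamma|\le O_P(N^{-1/2})+C(\delta+M_2). \tag{A.6}$$
Expanding $H+E_N$ around $\theta_\gamma$ then gives
$$\Delta_\gamma=-J_\gamma^{-1}W_N+O_P(1/N)+O(\delta^2+M_2^2). \tag{A.7}$$
Together with (A.2) and (A.3), this proves (ii).

*Step 4: the global minimum.* We use (3.2), noting that $2^{-1-T/2}\gamma\le a_\gamma\le1/4$.

Choose $\theta^\circ$ with $\Omega$ so large that $Ee^{-B/2}\ge3/4$. Then $\Lambda_N(\gamma,\theta^\circ)\ge c$ for all $\gamma$. If $\underline\gamma=0$, we also have $1-\bar w\le\delta+C\gamma$ at $\theta^\circ$, and so $\Lambda_N(\gamma,\theta^\circ)\ge1-C\gamma$. In both cases $\Lambda_N(\gamma,\theta^\circ)\ge e^{-C_1\gamma}$ on $\Gamma_N$, for some $C_1$.

It therefore suffices to consider *competitive* $\theta$, meaning those with $\Lambda_N(\gamma,\theta)\ge e^{-C_1\gamma}$. They satisfy
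$$D\le2C_1,\qquad \bar w>a_\gamma,\qquad \bar w\ge e^{-C_1\gamma}s_2^{\gamma T/2}. \tag{A.8}$$

(a) *The variances stay in a compact set.* Let $\pi_N(t)$ be the maximum over $\beta$ of $N^{-1}\#\{i\text{ regular}:|r_{i1}-r_{i2}|\le t\}$. Then
$$\pi_N(t)\le Ct+O_P(N^{-1/2})\ \text{ uniformly in }t,\qquad \pi_N(N^{-K-2})\le K/N. \tag{A.9}$$
The first bound follows from (B4) and the VC property.

For the second, take any $K+1$ regular units. Some linear combination of their differenced regressors, with coefficient vector of norm one, vanishes. The same combination of their differenced responses has a bounded conditional density. Hence some $\beta$ gives $|r_{i1}-r_{i2}|\le t$ for all these units with probability at most $Ct$. A union bound over at most $N^{K+1}$ subsets proves the claim.

Since $B(r)\ge(r_1-r_2)^2/(2s_2)$, whenever $\delta+\pi_N(t)\le b\le1$ we have
$$\bar w\le b+(1-b)e^{-\gamma t^2/(4s_2)}\le\max\{2b,\ e^{-\gamma t^2/(8s_2)}\}. \tag{A.10}$$
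The last step holds because $b+(1-b)e^{-h}$ has logarithmic derivative in $h$ at most $-1/2$ as long as it exceeds $2b$.

Suppose that a competitive $\theta$ has $s_2\le s_*$, a small constant. Take $b=e^{-C_1-T}/2$ and a small constant $t$. If $s_*$ is small enough, the second entry of the maximum is smaller than the last bound in (A.8). So $\bar w\le2b$, and (A.8) gives $s_2\le e^{-2/\gamma}$.

Now take $t=s_2^{1/4}$. Use the first part of (A.9) if $\gamma\ge N^{-1/3}$, and the second part otherwise. With (B3), this gives
$$\bar w\le o_P(1)\,\gamma+Cs_2^{1/4}+e^{-\gamma/(4\sqrt{s_2})}.$$
Because $\gamma\ge2/\log(1/s_2)$, the right side is below $a_\gamma$ when $s_*$ is small. This contradicts (A.8). Hence $s_2>s_*$, and $D\le2C_1$ confines $s$ to a compact set. Also, (A.8) now gives $1-\bar w\le C\gamma$.

(b) *For small $\gamma$, $\beta$ is bounded.* Since $Ex^\top x$ is nonsingular, there is $c$ with $P(|xh|>c,\ |y|\le1/c)\ge c$ for all unit vectors $h$. By the VC property, for every large $|\beta|$ a fixed positive fraction of the units have $B_i\ge c|\beta|^2$. Thus $1-\bar w\ge c\min(1,\gamma|\beta|^2)$. So there is a constant $\gamma_1>0$ such that competitive $\beta$ are bounded when $\gamma\le\gamma_1$.

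(c) *Separation.* Let $\mathcal D$ be the set of $(\gamma,\theta)$ allowed by (a) and (b), enlarged to contain the path. On $\mathcal D$, $F_N-F\to0$ uniformly in probability. Indeed, the outliers contribute $O(\delta/\gamma)$. For the regular units, use compactness and an integrable envelope when $\gamma\le\gamma_1$, and the bounded VC class $\{e^{-\gamma B/2}\}$ when $\gamma\ge\gamma_1$.

We claim that $F(\gamma,\theta)-F(\gamma,\theta_\gamma)\ge c$ on $\mathcal D$ whenever $|\theta-\theta_\gamma|\ge\eta$. If not, take a sequence along which this difference tends to zero and $(\gamma_n,s_n)\to(\gamma,s)$. By (B4) and continuity, $|\beta_n|\to\infty$, and hence $\gamma>0$.

Pass to a subsequence for which the subspace $L=\{h:h^\top\beta_n\text{ converges}\}$ has maximal dimension. Then $|h^\top\beta_n|\to\infty$ for $h\notin L$, and for some $\tilde\beta$ we have $h^\top\beta_n\to h^\top\tilde\beta$ on $L$. So the weight $e^{-\gamma_nB/2}$ tends to its value at $(\gamma,\tilde\beta,s)$ if all rows of $x$ lie in $L$, and to zero otherwise. The second event has positive probability, because $L\ne\mathbb R^K$. Therefore
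$$\lim F(\gamma_n,\theta_n)>F(\gamma,(\tilde\beta,s))\ge F(\gamma,\theta_\gamma),$$
a contradiction.

Every competitive point outside the ball thus has a larger value of $F_N$ than $\theta_\gamma$. Strict convexity on the ball proves (iii). ∎

### B The Derivative of the Estimated Variance

Suppose first that $\underline\gamma=0$. By (B5), at $\theta_0$ we have $EQ_j=d_js_j$ and
$$J_0=\operatorname{diag}\{\mathcal I(s_0),\ d_1/(2s_1^2),\ d_2/(2s_2^2)\}. \tag{B.1}$$
Also $\tau_j=s_j^{-2}\operatorname{tr}\{\mathcal I(s_0)^{-2}Ex^\top P_jx\}>0$. From (A.1),
$$\partial_\gamma\partial_{s_j}F(0,\theta_0)=-\frac{d_j}{2s_j}+\frac{\operatorname{Cov}(B,Q_j)}{4s_j^2}.$$
Since $\theta'_\gamma=-J_\gamma^{-1}\partial_\gamma H$ and $v_0'=0$, formula (4.1) follows.

Define
$$A_N(\gamma)=N^{-1}\textstyle\sum_{\mathcal O}w_iB_iq(r_i).$$
Because both $\tau_j$ are positive, $cM_4\le A_N\le CM_4$.

**Lemma.** *Assume (B1)–(B3) and (B5). For each fixed $t>0$, $V_N'-V'\to0$ in probability, uniformly on $\Gamma_N\cap[t,1]$. If $\underline\gamma=0$ and $\eta_N\to0$, then uniformly on $[\gamma_N,\eta_N]$,*
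$$V_N'(\gamma)=V'(\gamma)-\{1+o_P(1)\}A_N(\gamma)+O_P\big(\sqrt{(m+1)/N}\big). \tag{B.2}$$

*Proof.* Put $\rho=N^{-1/2}+\delta+M_2+\gamma M_4$, which is $o(1)$ by (A.2). By Step 1, (A.4) and (A.6), at the root we have
$$\nabla^2F_N=J_\gamma+O_P(\rho),\qquad \partial_\gamma(H+E_N)=\partial_\gamma H(\gamma,\theta_\gamma)+O_P(\rho).$$
Differentiating the estimating equation therefore gives
$$\hat\theta_\gamma'=\theta_\gamma'-(\nabla^2F_N)^{-1}\partial_\gamma W_N+O_P(\rho).$$
Moreover, $\tau_N$ and its gradient at $\hat s_\gamma$ differ from $\tau$ and its gradient at $s_\gamma$ by $O_P(\rho)$. For $\gamma\ge t$, every $M_p$ is $O(\delta)$, which proves the first claim.

For $\gamma\le\eta_N$, we have $(\nabla^2F_N)^{-1}=J_0^{-1}+o_P(1)$ and $\gamma M_4=o(1)M_4$. By (A.2),
$$M_2\le\delta+M_3,\qquad M_3\le\delta^{1/4}M_4^{3/4}\le\delta^{1/2}+\delta^{1/6}M_4 .$$
Using (A.5) and (B.1), we obtain
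$$\hat s_{\gamma,j}'=s_{\gamma,j}'-\frac1N\sum\nolimits_{\mathcal O}\frac{w_iB_iQ_j(r_i)}{2d_j}+o_P(1)M_4+O_P\big(\sqrt{(m+1)/N}\big).$$
The chain rule now gives (B.2). ∎

### C Proofs of Theorem 2 and the Corollary

At a fixed point, the squared distance in (3.1) has zero derivative. Hence
$$V_N'(\hat\gamma)\ge0\ \text{ unless }\hat\gamma=\overline\gamma,\qquad V_N'(\hat\gamma)\le0\ \text{ unless }\hat\gamma=\gamma_N. \tag{C.1}$$

*Part (i).* Combine (C.1), (B5) and the first claim of the Lemma. For some $\eta_N\to0$, every fixed point lies within $\eta_N$ of $\gamma^*$ or, when $\underline\gamma=0$, within $\eta_N$ of zero. If $\underline\gamma=0<\gamma^*$, then $V'(0)<0$, and (B.2) gives $V_N'<0$ on $[\gamma_N,\eta_N]$. So there is no fixed point in that interval. Theorem 1(i) completes the proof of (i).

It follows that $\sqrt NS_N(\hat\gamma)\xrightarrow{d}N(0,\Sigma_{\gamma^*})$, and it remains to study $\Delta_{\hat\gamma}$. If $m=0$, this term is $O_P(1/N)$. We therefore assume $m\ge1$.

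*Case I.* Sufficiency follows from Theorem 1(ii). For necessity, take $x\in\mathcal X$ with $x\ne0$. By (A.1), the part of $\zeta^\beta_{\gamma^*}$ that is odd in $r$ is a positive multiple of $(J_{\gamma^*}^{-1})^{\beta}x^\top\Omega^{-1}r$. So $\zeta_{\gamma^*}^\beta(z)\ne0$ for some $z=(x,y)$. With all outliers equal to $z$, (A.7) gives
$$\Delta_{\hat\gamma}=\delta\{\zeta_{\gamma^*}(z)+o_P(1)\}+O_P(1/N).$$
This shifts the limit unless $m=o(\sqrt N)$.

*Cases II and III: sufficiency.* By (B.2) and (C.1),
$$A_N(\hat\gamma)\le\{1+o_P(1)\}V'(\hat\gamma)+O_P(\delta^{1/2}). \tag{C.2}$$
We claim that, at $\hat\gamma$,
$$M_p=O_P(\delta R_N^p),\qquad p=1,2. \tag{C.3}$$
The bound $M_p\le C\delta\gamma_N^{-p/2}$ always holds. In Case III, (C.2) gives $M_4=O_P(1)$, so $M_p=O_P(\delta^{1-p/4})$ by (A.2).

In Case II, if $\hat\gamma\ge\delta^{1/3}$, the first part of (A.2) gives $M_p\le C\delta^{1-p/6}$. If $\hat\gamma<\delta^{1/3}$, then (C.2) gives $M_4=O_P(\delta^{1/3})$, and the second part of (A.2) gives the same order. This proves (C.3).

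Now insert (A.3) in (A.7). By (B.1), the off-diagonal blocks of $J_\gamma^{-1}$ are $O(\gamma)$, and $\gamma(M_1+M_2)\le C\delta$. Also $R_N\to\infty$ and $\delta R_N^3\to0$. So $\delta$, $1/N$ and $M_2^2$ are all $o_P(\delta R_N)$. For each component in Section 4.2, we conclude that
$$\text{the component of }\Delta_{\hat\gamma}\ =\ \frac1N\sum\nolimits_{\mathcal O}w_i\psi(x_i,r_i)+o_P(\delta R_N^p). \tag{C.4}$$
By (C.3), this is $O_P(\delta R_N^p)$, which proves sufficiency in (ii) and (iii).

*Cases II and III: necessity.* Choose $x\in\mathcal X$ and $h\in\mathbb R^T$ with $\psi(x,h)>0$. Put all outliers at $(x,\,x\beta_0+tR_Nh)$, where $t>0$ is a small constant. Their fitted residuals are $tR_Nh+o_P(1)$.

If $\hat\gamma=\gamma_N$, then $\hat\gamma R_N^2\le1$. Otherwise (C.1) and (B.2) give
$$V'(\hat\gamma)\le Ct^4\delta R_N^4+O_P(\delta^{1/2}).$$
In Case III this is impossible for small $t$, since $\delta R_N^4\le1$. In Case II it implies
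$$\hat\gamma R_N^2\le C\delta R_N^6+O_P(\delta^{1/6})\le C.$$
In either case the outliers have weights $w_i\ge c$, so (C.4) is at least $c\delta R_N^p$. If $mR_N^p/\sqrt N\not\to0$, then along a subsequence the normalized component exceeds an asymptotically centered normal variable by a positive constant. The stated limit therefore fails. ∎

*Proof of the Corollary.* Let $m=0$ and $t_\gamma=\hat\theta_\gamma-\theta_\gamma$. Differentiate $(H+E_N)(\gamma,\theta_\gamma+t_\gamma)=0$. Since $H$ is $C^2$ and the first derivatives of $\sqrt NE_N$ are stochastically equicontinuous,
$$J_\gamma't_\gamma+\{J_\gamma+o_P(1)\}t_\gamma'-(J_\gamma S_N)'=o_P(N^{-1/2}).$$
With Theorem 1(ii), this gives $t_\gamma'=S_N'(\gamma)+o_P(N^{-1/2})$. Linearizing $\tau_N(\hat s_\gamma)$ and its derivative, and using part (i), we get
$$V_N'(\hat\gamma)=\{V''(\gamma^*)+o_P(1)\}(\hat\gamma-\gamma^*)+N^{-1}\sum_i\chi'_{\gamma^*}(z_i)+o_P(N^{-1/2}).$$
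The two expansions of $\hat\gamma$ follow from (C.1). In Case I, add $\theta_{\hat\gamma}-\theta_{\gamma^*}=\theta'_{\gamma^*}(\hat\gamma-\gamma^*)+o_P(N^{-1/2})$ to the expansion in Theorem 1(ii). ∎

### D Proof of Theorem 3

By (C.4), it suffices to study $Y=N^{-1}\sum_{\mathcal O}w_i\psi(x_i,r_i)$. Let $\mu$ be the maximum appearing in the relevant formula. It is positive and attained, by homogeneity and compactness. It is unchanged if $\psi$ is replaced by $|\psi|$. Note also that $B_i=\{1+o_P(1)\}B(r_i)$, where $B$ on the right is evaluated at $s_0$.

*Case II, upper bound.* If $\hat\gamma<\delta^{2/5}$, then (C.2) and (A.2) give $Y=o_P(\delta^{1-p/6})$. Otherwise (C.2) gives $A_N/\hat\gamma\le V''(0)+o_P(1)$. For each outlying unit,
$$w_i|\psi(x_i,r_i)|\le\{\mu+o_P(1)\}\,\{w_iB_iq(r_i)\}^{p/6}\,\{w_i^{(6-p)/p}B_i\}^{p/6},$$
and maximizing over $B_i$ shows that
$$w_i^{(6-p)/p}B_i\le\frac{2p}{(6-p)e\hat\gamma}.$$
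Summing and applying Jensen's inequality, we obtain
$$|Y|\le\{\mu+o_P(1)\}\,\delta^{1-p/6}\Big\{\frac{2pA_N}{(6-p)e\hat\gamma}\Big\}^{p/6},$$
which gives the required bound.

*Case II, lower bound.* Let $t=p/(6-p)$. Take a pair $(x,r)$ attaining $\mu$, scaled so that
$$\delta B(r)^2q(r)=2V''(0)\,te^t,$$
and put all outliers at $(x,x\beta_0+r)$. Their common value $B_i$ is of order $\delta^{-1/3}$. Write $\hat t=\hat\gamma B_i/2$. Then (B.2) becomes
$$\frac{B_iV_N'(\hat\gamma)}{2V''(0)}=\{1+o_P(1)\}\hat t-\{1+o_P(1)\}te^{t-\hat t}+o_P(1).$$
By (C.1), $\hat t\ge t-o_P(1)$. Since $\gamma_NB_i\to0$, this forces $\hat\gamma>\gamma_N$. So $V_N'(\hat\gamma)=0$, and hence $\hat t\to t$. Therefore
$$Y=\{1+o_P(1)\}\,\mu\,\delta e^{-t}\{2V''(0)te^t/\delta\}^{p/6},$$
which matches the upper bound.

*Case III.* Since $w_i\le w_i^{p/4}$, Jensen's inequality gives
$$|Y|\le\{\mu+o_P(1)\}\,\delta^{1-p/4}A_N^{p/4},$$
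and $A_N\le V'(0)+o_P(1)$ by (C.2).

For the lower bound, fix $t\in(0,1)$. Use identical outliers built from a pair attaining $\mu$, scaled so that $\delta B(r)q(r)=tV'(0)$. Then (B.2) gives $V_N'(\hat\gamma)>0$, so $\hat\gamma=\gamma_N$. As $\gamma_N=o(\delta^{1/2})$, the weights tend to one, and
$$Y=\{1+o_P(1)\}\,\mu\,\delta^{1-p/4}\{tV'(0)\}^{p/4}.$$
Letting $t\uparrow1$ completes the proof. ∎

### E Proof of Theorem 4

Let $\tilde\beta$ be the generalized least squares estimator computed with the true $\Omega$. Put
$$Z_N=\sqrt N(\tilde\beta-\beta_0),\qquad U_N(\gamma)=\sqrt N(\hat\beta_\gamma-\tilde\beta).$$
The statistic of interest is $Z_N+U_N(\gamma^{(k)})$, which is tight by Theorem 1.

By Theorem 1(iii), we may work with the global minimizers, which are regression equivariant. Then $U_N$, $V_N$ and the iterates are functions of the regressors and of the residuals from $\tilde\beta$. Given the regressors, these residuals are independent of the normal vector $Z_N$, whose covariance converges. Every subsequential limit is thus of the form $Z+Y$, with $Z$ normal and $Y$ independent of $Z$.

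By Cramér's decomposition theorem, a sum of independent vectors is normal only if each summand is. It therefore suffices to show that $0<P(Y=0)<1$.

At the normal model,
$$\zeta_\gamma^\beta-\zeta_0^\beta=h_\gamma(B)\,\mathcal I(s_0)^{-1}x^\top\Omega^{-1}r,\qquad h_\gamma(B)=(1+\gamma)^{1+T/2}e^{-\gamma B/2}-1 .$$
By Theorem 1, $U_N$ is uniformly within $o_P(1)$ of a process that converges to a centered Gaussian element $U$ of $C^1[0,1]$, with $U(0)=0$. The functions $h_{\gamma^{(0)}}(B)$ and $h_0'(B)=1+T/2-B/2$ are linearly independent. Hence the vector $(U(\gamma^{(0)}),U'(0))$ is nondegenerate.

By (3.3) and the Cauchy–Schwarz inequality,
$$|U_N(\gamma^{(k)})-U_N(\gamma^{(0)})|^2\le kV_N(\gamma^{(0)})\xrightarrow{P}kV(\gamma^{(0)}).$$
Since $U(\gamma^{(0)})$ has unbounded support, $P(Y=0)<1$.

Next, let $\mathcal A$ be the set of $\omega\in C^1[0,1]$ with $\omega(0)=0$ for which
$$\gamma^{-1}\{V(\gamma)-V(0)-2\omega(\gamma^{(0)})^\top\omega(\gamma)\},$$
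extended continuously to $\gamma=0$, is positive on $[0,1]$. This set is open among the functions vanishing at zero. If $\omega(\gamma^{(0)})^\top\omega'(0)<0$, then $t\omega\in\mathcal A$ for small $t>0$, because $V$ is strictly increasing. The support of $U$ is a linear space, and by nondegeneracy it contains such an $\omega$. Hence $P(U\in\mathcal A)>0$.

When $U\in\mathcal A$, the function $|U(\gamma)-U(\gamma^{(0)})|^2+V(\gamma)$ has its unique minimum at zero. Under an almost sure representation of the weak convergence, $\gamma^{(1)}\to0$ on this event. Since $V_N(\gamma^{(k)})\le V_N(\gamma^{(1)})$, also $\gamma^{(k)}\to0$, and so $U_N(\gamma^{(k)})\to0$. Therefore $P(Y=0)\ge P(U\in\mathcal A)>0$. ∎
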